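# Unconstrained 0–1 Nonlinear Programming: Concave Formulations Whose Local Minima Are All Global

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michelon reduced the minimization of a polynomial in $n$ 0–1 variables to concave piecewise linear problems with fewer integer local minima than the classical formulation. These problems can still have exponentially many non-optimal local minima, as can every concave extension on the hypercube. We show that an arbitrarily small enlargement of the hypercube is enough to remove them all. For $n\ge5$ and integer coefficients, we construct in polynomial time a concave piecewise linear problem with the original $n$ variables and $O(n)$ linear constraints whose local minima, integer or not, are exactly the optimal 0–1 solutions. We also study concave formulations which reproduce the 0–1 values on a polytope that is independent of the coefficients and whose vertices all project onto 0–1 points. With at most $n^\gamma$ constraints, for fixed $\gamma>1$, the least number of additional variables which excludes non-optimal local minima for every polynomial is asymptotically $2n/((\gamma-1)\log_2 n)$.

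**Key words.** 0–1 nonlinear programming, concave minimization, local minima, piecewise linear functions, extended formulations.

## 1. Introduction

We consider the problem

$$(P)\qquad \mathrm{Min}\Big\{f(x)=\sum_{i=1}^m c_i\prod_{j\in N_i}x_j \;\Big/\; x\in\{0,1\}^n\Big\},$$

where the sets $N_i\subset\{1,\dots,n\}$ are nonempty and the $c_i$ are integers. We put $\sigma=\sum_i|N_i|$ and $C=\sum_i|c_i|$, so that $\max f-\min f\le C$ on $\{0,1\}^n$.

Rosenberg [13] observed that the integrality constraints can be relaxed without changing the optimal value. Penalty terms give other continuous problems with the same global minima (see [5, 7]). Michelon [11] compared such formulations through their local minima. He introduced three piecewise linear problems:

- $(DCP)$ replaces each product by $\min_{j\in N_i}x_j$.
- $(SLCP)$ makes $(DCP)$ concave by adding one variable for each negative nonlinear term.
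- $(CMP)$ is concave on $[0,1]^n$. It uses $\max\{0,\sum_{j\in N_i}x_j-|N_i|+1\}$ in the negative terms.

Let $(Q)$ be the classical formulation with a quadratic penalty, and let $I(\cdot)$ denote the set of integer local minima. His main result [11, Theorem 4.3] gives

$$I(SLCP)=I(DCP)\subset I(CMP)\subset I(Q).\tag{1.1}$$

The later guarantees known to us are also local. The objective of $(DCP)$ is the Lovász extension [9] of $f$. Applying d-c programming to it, El Halabi–Orfanides–Hoheisel [6] obtain points which no subset and no superset improves. For quadratic $f$, Banerjee–Mahapatra–Chaudhury [3] give a smooth problem on a box whose local minima are exactly the 0–1 points which no change of a single variable improves.

Our main result, Theorem 4.2, continues (1.1) down to the set of optimal solutions. For $n\ge5$ and any $\delta>0$, we construct a concave piecewise linear problem on a polytope lying between $[0,1]^n$ and $[-\delta,1+\delta]^n$. It has no additional variable and $O(n)$ constraints, and it has no local minimum other than the optimal solutions of $(P)$. This is impossible for $\delta=0$.

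That polytope has fractional vertices, whereas those of $(SLCP)$ and $(CMP)$ do not. In Section 5 we determine the cost of excluding them. For polytopes of polynomial size chosen independently of the coefficients, $\Theta(n/\log n)$ additional variables are necessary and sufficient. With $o(n/\log n)$ additional variables, exponentially many non-optimal local minima remain for some quadratic $f$.

Several ideas come from earlier work. Padberg [12] showed that all 0–1 points are pairwise adjacent in the standard linearization of a quadratic problem, which has $\binom n2$ additional variables and fractional vertices. Convex hulls of polytopes placed at different levels are those of disjunctive programming [2]. Conforti–Di Summa–Faenza [4] use such hulls, together with face counting, to bound numbers of additional variables. Exact penalties based on error bounds are classical (see [8]), and we treat the monomials by homogenizing the two expressions used in $(CMP)$.

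We begin with the limits of what can be done on the hypercube itself.

## 2. Concave Formulations of (P) on the Hypercube

For a 0–1 vector $w$, define the affine function

$$d_j^w(x)=\begin{cases}x_j&\text{if }w_j=0,\\ 1-x_j&\text{if }w_j=1.\end{cases}$$

A point $u\in\{0,1\}^n$ is a *one-flip minimum* if $f(u)\le f(v)$ whenever $v$ differs from $u$ in one coordinate. The next two facts are elementary.

**LEMMA 2.1.** *Let $F$ be concave on a polytope $X$. If $p$ is a vertex and $F(p)\le F(q)$ for every adjacent vertex $q$, then $p$ is a local minimum.*

*Proof.* The edges at $p$ generate the cone of feasible directions. Hence the convex hull of $p$ and its neighbours is a neighbourhood of $p$ in $X$. On this hull $F\ge F(p)$ by concavity. □

**PROPOSITION 2.2.** *Every one-flip minimum is a local minimum of every concave function on $[0,1]^n$ which agrees with $f$ on $\{0,1\}^n$. The set $I(CMP)$ consists exactly of the one-flip minima.*

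*Proof.* The first statement is Lemma 2.1. Each term of the objective of $(CMP)$ is affine on each edge of the hypercube. So a vertex with a better neighbour is not a local minimum of $(CMP)$. □

Thus no concave extension on the hypercube has fewer integer local minima than $(CMP)$. To improve on it, the feasible set must be given new edges.

## 3. Concave Functions with Prescribed Descent Edges

Both of our constructions use the following setting. The set $\{1,\dots,n\}$ is partitioned into blocks $J_1,\dots,J_r$. For each $s$ we are given:

- a polytope $R_s$ of points $(\lambda,y_s)\in\mathbb R_+\times\mathbb R^{n_s}$, where $\lambda$ is called the *level*;
- a nonempty set $\mathcal L_s$ of edges of $R_s$, called *links*, each joining a vertex of level 0 to a vertex of level 1;
- a *label* in $\{0,1\}^{J_s}$ for each vertex which is an end of a link.

The blocks share the variable $\lambda$:

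$$X=\{(\lambda,y_1,\dots,y_r)\;/\;(\lambda,y_s)\in R_s\ \ \forall s\}.\tag{3.1}$$

Choosing one link in each block defines a segment of $X$, parametrized by $\lambda\in[0,1]$. We call it a *track*. Concatenating the labels of the blocks gives each end of a track a label in $\{0,1\}^n$.

**LEMMA 3.1.** *There is a concave piecewise linear function $G$ with the following properties.*

*(i) On a track whose ends of levels 0 and 1 have labels $w$ and $v$,*

$$G=(1-\lambda)f(w)+\lambda\big(f(v)+\tfrac12\big).$$

*(ii) For each $p\in X$, of level $\lambda$, there is a point $p'$ of level $\min\{\lambda,1\}$ on a track such that*

$$G(p+\theta(p'-p))\le G(p)-(C+1)\,\theta\,\|p'-p\|_1\qquad\forall\theta\in[0,1].$$

*In particular, $G(p)>\max f$ if $\|p'-p\|_1\ge1$.*

*(iii) $G$ is evaluated with $O(\sigma+\sum_s(|J_s|+n_s)|\mathcal L_s|)$ additions, multiplications by constants, minima and maxima. For rational data, its expression is computed in polynomial time from $f$, the vertices of the $R_s$, the links and the labels.*

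*Proof.* For $\ell\in\mathcal L_s$, let $\ell(\lambda)$ be the point of level $\lambda$ on the line through $\ell$. Let $w^\ell$ and $v^\ell$ be the labels of $\ell(0)$ and $\ell(1)$. The function

$$\varphi_\ell(q)=\|q-\ell(\lambda)\|_1+\|\ell(1)-\ell(0)\|_1\max\{0,\lambda-1\},\qquad q=(\lambda,y_s),$$

is convex and vanishes on $\ell$. Since $\ell$ is a face of $R_s$, some affine function $e_\ell$ vanishes on $\ell$ and is positive at all other vertices. We scale it so that $e_\ell\ge\max\{1,\varphi_\ell\}$ at those vertices. By convexity and the triangle inequality,

$$e_\ell(q)\ge\varphi_\ell(q)\ge\|q-\ell(\min\{\lambda,1\})\|_1\qquad\forall q\in R_s.\tag{3.2}$$

For $j\in J_s$, define four concave functions, the minima being over $\ell\in\mathcal L_s$:

$$A_j=\min_\ell\{(1-\lambda)w_j^\ell+e_\ell\},\qquad \bar A_j=\min_\ell\{(1-\lambda)(1-w_j^\ell)+e_\ell\},$$

$$B_j=\min_\ell\{\lambda v_j^\ell+e_\ell\},\qquad \bar B_j=\min_\ell\{\lambda(1-v_j^\ell)+e_\ell\}.$$

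At a point of a link $\ell$, all four minima are attained by $\ell$. Indeed, for any link $\ell'$,

$$e_{\ell'}(\ell(\lambda))=(1-\lambda)\,e_{\ell'}(\ell(0))+\lambda\, e_{\ell'}(\ell(1)).$$

This is nonnegative. It is at least $1-\lambda$ if $w^{\ell'}\ne w^\ell$, since $\ell(0)$ is then not an end of $\ell'$. Likewise it is at least $\lambda$ if $v^{\ell'}\ne v^\ell$. Hence, on a track with labels $w$ and $v$,

$$A_j=(1-\lambda)w_j,\quad \bar A_j=(1-\lambda)(1-w_j),\quad B_j=\lambda v_j,\quad \bar B_j=\lambda(1-v_j).\tag{3.3}$$

Now put

$$\begin{aligned}H={}&\frac\lambda2+\sum_{c_i>0}c_i\Big(\min_{j\in N_i}A_j+\min_{j\in N_i}B_j\Big)\\&+\sum_{c_i<0}c_i\Big(\max\Big\{0,\,1-\lambda-\sum_{j\in N_i}\bar A_j\Big\}+\max\Big\{0,\,\lambda-\sum_{j\in N_i}\bar B_j\Big\}\Big).\end{aligned}$$

The minima are concave, and the maxima are convex and have negative coefficients. So $H$ is concave. Let $L$ bound the absolute values of the coefficients of all the $e_\ell$. The functions $A_j,\bar A_j,B_j,\bar B_j$ are $(L+1)$-Lipschitz for $\|\cdot\|_1$. Therefore $H$ is $\Lambda$-Lipschitz, with $\Lambda=1+2(L+2)\sum_i|c_i||N_i|$. Finally, let

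$$\Psi=\sum_{s=1}^r\min_{\ell\in\mathcal L_s}e_\ell,\qquad G=H+(\Lambda+C+1)\Psi .$$

The function $G$ is concave and piecewise linear.

(i) On a track, $\Psi=0$. By (3.3), the factor multiplying $c_i$ in $H$ is $(1-\lambda)\prod_{j\in N_i}w_j+\lambda\prod_{j\in N_i}v_j$, whatever the sign of $c_i$.

(ii) Choose links $\ell_1,\dots,\ell_r$ attaining the minima in $\Psi(p)$. Let $p'$ be the point of level $\min\{\lambda,1\}$ on their track, and put $p_\theta=p+\theta(p'-p)$. Summing (3.2) over the blocks gives $\|p'-p\|_1\le\Psi(p)$. Moreover,

$$\Psi(p_\theta)\le\sum_s e_{\ell_s}(p_\theta)=(1-\theta)\Psi(p).$$

Hence

$$G(p_\theta)-G(p)\le\Lambda\theta\|p'-p\|_1-(\Lambda+C+1)\theta\Psi(p)\le-(C+1)\theta\|p'-p\|_1 .$$

The last assertion follows by taking $\theta=1$, since $G(p')\ge\min f$ by (i).

(iii) The number of operations is read from the formulas, each of $e_\ell,A_j,\bar A_j,B_j,\bar B_j$ being evaluated once. Each $e_\ell$ is found by linear programming, with one constraint per vertex of $R_s$. □

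## 4. 0–1 Nonlinear Programming as Concave Programming in the Original Variables

Let $n\ge5$ and let $\delta>0$ be rational. The variable $x_n$ will provide the level. Partition $\{1,\dots,n-1\}$ into sets $S_1,\dots,S_r$ with $4\le|S_s|\le7$. Put $J_1=S_1\cup\{n\}$ and $J_s=S_s$ for $s\ge2$.

Fix $s$ and four distinct indices $\alpha,\beta,\alpha',\beta'$ in $S_s$. To the pairs $(u,v)\in\{0,1\}^{J_s}\times\{0,1\}^{J_s}$ assign distinct numbers $t=t(u,v)\in(0,1)$, for instance multiples of $1/(4^{|J_s|}+1)$. Define the *relay* $b=b_s(u,v)\in\mathbb R^{S_s\cup\{n\}}$ by

$$d_\alpha^u(b)=d_{\alpha'}^v(b)=-\delta t,\qquad d_\beta^u(b)=d_{\beta'}^v(b)=-\delta(1-t^2),$$

all other coordinates, including $b_n$, being $1/2$. Thus the relay lies just outside the corner $u$ in the coordinates $\alpha,\beta$, and just outside the corner $v$ in the coordinates $\alpha',\beta'$. Different pairs give different relays, since $b_\alpha$ determines $t$.

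Let $R_s$ be the convex hull of $\{0,1\}^{S_s\cup\{n\}}$ and the relays, and let

$$X_\delta=\{x\in\mathbb R^n\;/\;x_{S_s\cup\{n\}}\in R_s\ \ \forall s\}.$$

Then $[0,1]^n\subset X_\delta\subset[-\delta,1+\delta]^n$, and $0\le x_n\le1$ on $X_\delta$. Each $R_s$ is the hull of at most $2^8+4^8$ points in dimension at most 8, so its number of facets is bounded by an absolute constant. Hence $X_\delta$ is described by $O(n)$ inequalities, computable in polynomial time. It does not depend on $f$.

**LEMMA 4.1.** *Suppose that $w\in\{0,1\}^{S_s\cup\{n\}}$ agrees with $u$ on $\{\alpha,\beta\}$, or with $v$ on $\{\alpha',\beta'\}$. Then $[w,b_s(u,v)]$ is an edge of $R_s$.*

*Proof.* The two cases are symmetric, and we treat the first. With $t=t(u,v)$, consider

$$g(x)=2t\,d_\alpha^w(x)+d_\beta^w(x)+2\delta(1+t^2)\,d_n^w(x).$$

At a 0–1 point, $g\ge0$, with equality exactly when the point agrees with $w$ on $\{\alpha,\beta,n\}$.

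At a relay with parameter $t'$, we have $d_\alpha^w\ge-\delta t'$, $d_\beta^w\ge-\delta(1-t'^2)$ and $d_n^w=1/2$. Therefore

$$g\ge\delta\,(-2tt'-1+t'^2+1+t^2)=\delta(t-t')^2 .$$

So $g=0$ at $b_s(u,v)$, where these bounds are tight, and $g>0$ at every other relay.

The face $g=0$ is thus a pyramid with apex $b_s(u,v)$. Its base is a subcube of the hyperplane $x_n=w_n$ having $w$ as a vertex. The segment from the apex to $w$ is an edge of this face, hence of $R_s$. □

We apply Lemma 3.1 twice. For $h=0$ the level is $\lambda=2x_n$, and for $h=1$ it is $\lambda=2-2x_n$. In each case the links are the edges of Lemma 4.1 with $w_n=h$. A 0–1 vertex $w$ has label $w_{J_s}$, and the relay $b_s(u,v)$ has label $v$. After this change of variable, $X_\delta$ has the form (3.1).

Call the resulting tracks *$h$-tracks*, and write the resulting function as $G_h(x)$. Our formulation is the enlarged concave problem

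$$(ECP)\qquad\mathrm{Min}\{F(x)=\min\{G_0(x),G_1(x)\}\;/\;x\in X_\delta\}.$$

**THEOREM 4.2.** *Let $n\ge5$ and let $\delta>0$ be rational. Problem $(ECP)$ has $n$ variables and $O(n)$ linear constraints, and is constructed in polynomial time. Its objective is concave and piecewise linear, and is evaluated with $O(n+\sigma)$ operations. Moreover:*

*(i) $F=f$ on $\{0,1\}^n$.*

*(ii) Every point of $X_\delta$ which is not an optimal solution of $(P)$ is joined to one by a path of at most five segments of $X_\delta$, along which $F$ is strictly decreasing.*

*(iii) The local minima of $(ECP)$, integer or not, are exactly the optimal solutions of $(P)$.*

*Proof.* The function $F$ is a minimum of two concave piecewise linear functions. The size estimates follow from Lemma 3.1(iii), since each block has bounded dimension and a bounded number of links.

For $u,v\in\{0,1\}^n$, let $b(u,v)\in X_\delta$ be the point whose component in block $s$ is $b_s(u_{J_s},v_{J_s})$. Every $h$-track joins a 0–1 point $w$ with $w_n=h$ and label $w$ to some point $b(u,v)$ with label $v$. By Lemma 4.1, both $[u,b(u,v)]$ and $[v,b(u,v)]$ are tracks.

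Lemma 4.1 places no condition on $w_n$. So $b(u,v)$ is an end of a 0-track and of a 1-track, and

$$G_0(b(u,v))=G_1(b(u,v))=f(v)+\tfrac12 .\tag{4.1}$$

(i) Let $w\in\{0,1\}^n$ and $h=w_n$. Then $G_h(w)=f(w)$ by Lemma 3.1(i). For $G_{1-h}$, the point $w$ has level 2, and the point $p'$ of Lemma 3.1(ii) has level 1. Their distance in the coordinates of (3.1) is at least 1, so $G_{1-h}(w)>\max f$. Thus $F(w)=f(w)$.

(ii) On an $h$-track, $G_h$ is affine and $G_{1-h}$ is concave. By (4.1) and the proof of (i), $G_{1-h}\ge G_h$ at both ends, hence on the whole track. Therefore $F$ is affine on every track $[w,b(u,v)]$, with end values $f(w)$ and $f(v)+\frac12$. This gives four kinds of descent.

(a) Suppose that $p$ is on no track. Choose $h$ with $F(p)=G_h(p)$, and take the point $p'\ne p$ given by Lemma 3.1(ii). For $0<\theta\le1$,

$$F(p+\theta(p'-p))\le G_h(p+\theta(p'-p))<F(p).$$

Being concave, $F$ is strictly decreasing from $p$ to $p'$, which is on a track.

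(b) Suppose that $p$ is in the relative interior of a track. The two end values are different because $f$ is integer-valued. So $F$ decreases strictly from $p$ to one of the ends.

(c) Suppose that $p=b(u,v)$. Along the track to $v$, the function $F$ decreases from $f(v)+\frac12$ to $f(v)$.

(d) Suppose that $p=u$ is a non-optimal 0–1 point, and let $v$ be optimal. Then $f(u)>f(v)+\frac12>f(v)$. So $F$ decreases strictly along the two tracks from $u$ to $b(u,v)$ and from $b(u,v)$ to $v$.

Using these descents in order, and skipping those which do not apply, we reach an optimal solution in at most five segments.

(iii) By (ii), only optimal solutions of $(P)$ can be local minima. By (i) and (ii), $F\ge\min f$ on $X_\delta$, with equality at these solutions. □

Optimal solutions of $(P)$ are global minima of $(DCP)$ by [11, Theorem 3.3]. Hence (1.1) extends to

$$\{\text{optimal solutions of }(P)\}=I(ECP)\subset I(SLCP)=I(DCP)\subset I(CMP)\subset I(Q),$$

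and $(ECP)$ has no non-integer local minimum.

Apart from the running time, the integrality of the $c_i$ was used only to ensure that distinct values of $f$ differ by at least 1. After rescaling $f$, such a formulation therefore exists for real coefficients as well.

The next example shows that the new inclusion can be far from an equality, and that $\delta$ cannot be 0.

**EXAMPLE 4.3.** Let $n\ge6$ be even and let $v$ be a 0–1 point with $n/2$ ones. Consider

$$f(x)=(n+1)\Big(\sum_jx_j-\frac n2\Big)^2+\sum_jd_j^v(x).$$

It takes the form $(P)$ when we use $x_j^2=x_j$ and drop the constant term. Its only optimal solution is $v$.

In the displayed expression, a point with $n/2$ ones has value at most $n$, and its neighbours have value at least $n+1$. All these points are therefore one-flip minima. Since all nonlinear coefficients are positive, $(DCP)$, $(SLCP)$ and $(CMP)$ coincide. By Proposition 2.2 they have at least $\binom n{n/2}$ local minima, and so does every concave extension of $f$ on $[0,1]^n$. For every rational $\delta>0$, problem $(ECP)$ has exactly one.

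## 5. Concave Formulations Whose Vertices Project onto 0–1 Points

Call a polytope $X\subset\mathbb R^n\times\mathbb R^k$ a *lift*, with $k$ additional variables, if the $x$-components of its vertices are exactly the points of $\{0,1\}^n$. A concave function $F$ on $X$ *represents* $f$ if

$$\min\{F(u,z)\;/\;(u,z)\in X\}=f(u)\qquad\forall u\in\{0,1\}^n .$$

Both $(SLCP)$ and $(CMP)$ are of this type. The set of points of $X$ above $u$ is a face, so the minimum is attained at a vertex of $X$. A *false minimum* of $F$ is a non-optimal point $u\in\{0,1\}^n$ above which $F$ has a local minimum. An equation is counted as two inequalities.

**THEOREM 5.1.** *Let $1\le r\le n$ and $\nu=\lceil n/r\rceil$. There is a lift, depending only on $n$ and $r$, with $2r+1$ additional variables and at most $6n2^\nu$ inequalities, which has the following property. Every $f$ is represented on it by a concave piecewise linear function whose local minima are exactly the points $(u,0)$ with $u$ optimal for $(P)$. The construction takes time polynomial in $2^\nu$ and the size of $(P)$.*

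*Proof.* Partition $\{1,\dots,n\}$ into $r$ nonempty blocks of size at most $\nu$. Consider one block $J$ and put $q=2^{|J|}$. Let $\Pi$ be the polygon with vertices $\pi_a=(a,a^2)$, $a=0,\dots,2q$. Index the points of $\{0,1\}^J$ as $v(a)$, for the $q$ odd values of $a$. For odd $a$ and $z\in\mathbb R^2$, put

$$g_a(\lambda,z)=(1-a^2)\lambda+2az_1-z_2,\qquad\text{so that}\quad g_a(1,\pi_{a'})=1-(a-a')^2 .$$

Let $R$ be the set of points $(\lambda,x,z)$ satisfying

$$0\le\lambda\le1,\qquad x\in[0,1]^J,\qquad z\in\lambda\Pi,\qquad d_j^{v(a)}(x)+g_a(\lambda,z)\le1\quad(a\text{ odd},\ j\in J).$$

Define $X$ from these block polytopes by (3.1). Apart from the bounds on $\lambda$, a block needs $2|J|+(2q+1)+q|J|$ inequalities. The total is at most $3n2^\nu+3n+2\le6n2^\nu$.

We claim that $R$ is the convex hull of the following integer points, where $w$ ranges over $\{0,1\}^J$:

$$(0,w,0),\qquad(1,w,\pi_a)\ \ (a\text{ even}),\qquad(1,v(a),\pi_a)\ \ (a\text{ odd}).\tag{5.1}$$

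These points belong to $R$. Conversely, let $(\lambda,x,z)\in R$. The polygon $\Pi$ is the union of the hull of its even vertices and the triangles $\pi_{a-1}\pi_a\pi_{a+1}$ with $a$ odd. So for some odd $a$ we can write

$$(\lambda,z)=\mu\,(1,\pi_a)+\sum_{a'\text{ even}}\mu_{a'}(1,\pi_{a'})$$

with nonnegative coefficients, where either $\mu=0$ or only $a'=a\pm1$ occur. In the second case $\mu=g_a(\lambda,z)$. In both cases the constraints give $x=\mu v(a)+(1-\mu)y$ for some $y\in[0,1]^J$. Hence

$$(\lambda,x,z)=(1-\lambda)(0,y,0)+\mu\,(1,v(a),\pi_a)+\sum_{a'\text{ even}}\mu_{a'}(1,y,\pi_{a'}),$$

which proves the claim.

It follows that each point of $X$ equals $(1-\lambda)p^0+\lambda p^1$, where every block component of $p^i$ is a convex combination of points (5.1) of level $i$. A product of convex hulls is the convex hull of the product. So all vertices of $X$ are integer. The face $\lambda=0$ is the hypercube, and thus $X$ is a lift.

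For odd $a$, the function $\lambda-g_a$ is nonnegative at the points (5.1). It vanishes exactly at those of level 0 and at $(1,v(a),\pi_a)$. It therefore defines a pyramidal face, and every segment from $(0,w,0)$ to $(1,v(a),\pi_a)$ is an edge of $R$. Take these edges as links, label each end by its $x$-component, and let $G$ be given by Lemma 3.1. Each block has at most $4^\nu$ links and $O(4^\nu)$ vertices, which gives the time bound.

For every $v\in\{0,1\}^n$, there is a point $b(v)$ of level 1 and label $v$ which is joined by a track to every vertex of level 0. These are all the tracks. The descents (a)–(d) in the proof of Theorem 4.2 now apply to $G$, with $b(v)$ in place of $b(u,v)$. So the local minima of $G$ are exactly the optimal solutions of $(P)$, placed at level 0.

It remains to see that $G$ represents $f$. At the vertex of level 0 above $u$, its value is $f(u)$. Let $p$ be any vertex above $u$. The point $p'$ of Lemma 3.1(ii) has level 0 or 1, so it is an end of a track and is integer. If $p=p'$, then $G(p)$ equals $f(u)$ or $f(u)+\frac12$. Otherwise $\|p'-p\|_1\ge1$, and $G(p)>\max f$. □

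The lower bound uses the upper bound theorem of McMullen [10] in its dual form: a polytope of dimension $d\ge1$ with at most $K$ facets has at most

$$\binom{K-\lceil d/2\rceil}{\lfloor d/2\rfloor}+\binom{K-\lfloor d/2\rfloor-1}{\lceil d/2\rceil-1}\tag{5.2}$$

vertices.

Let $X$ be a lift with $k$ additional variables, described by $K$ inequalities, and put

$$V=2\binom K{\lfloor k/2\rfloor}.$$

Let $\Gamma$ be the graph on $\{0,1\}^n$ in which distinct points $u,v$ are adjacent if some edge of $X$ joins a vertex above $u$ to a vertex above $v$.

**LEMMA 5.2.** *(i) Each point of $\{0,\frac12,1\}^n$ is the midpoint of at most $V$ edges of $\Gamma$.*

*(ii) If $F$ represents $f$ and $f(u)\le f(v)$ for every neighbour $v$ of $u$ in $\Gamma$, then $F$ has a local minimum above $u$.*

*Proof.* (i) Let $\bar x=(u+v)/2$ with $u\ne v$. An edge of $X$ above $[u,v]$ meets the section $X\cap\{x=\bar x\}$ only at its own midpoint. This intersection is a face of the section, hence a vertex of it. Distinct edges of $X$ have distinct midpoints.

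The section has dimension at most $k$ and at most $K$ facets. Since $X$ is bounded, $K>k$, and so (5.2) is at most $V$ for every $1\le d\le k$. The case of dimension 0 is clear.

(ii) Take a vertex $p$ above $u$ with $F(p)=f(u)$. Each adjacent vertex lies above $u$ or above a neighbour of $u$, so its value is at least $f(u)$. Apply Lemma 2.1. □

**THEOREM 5.3.** *Let $n\ge2$, and let $X$ and $V$ be as above.*

*(i) There is a quadratic $f$ such that every concave function representing $f$ on $X$ has at least $\dfrac{(4/3)^n}{10nV}-1$ false minima.*

*(ii) If $V<2^{n-1}-1$, there is a quadratic $f$ such that every concave function representing $f$ on $X$ has a false minimum.*

*In both cases every product $x_ix_j$, $i\ne j$, has a positive coefficient in $f$.*

*Proof.* As in Example 4.3, we use functions of the form

$$f(x)=(n+1)(\omega\cdot x-\tau)^2+\sum_jd_j^v(x),\tag{5.3}$$

where $\omega$ is a positive integer vector, $v\in\{0,1\}^n$ and $\tau=\omega\cdot v$. Their only optimal solution is $v$. A 0–1 point has value at most $n$ if it lies on the hyperplane $\omega\cdot x=\tau$, and at least $n+1$ otherwise. By Lemma 5.2(ii), a 0–1 point $u\ne v$ of the hyperplane is a false minimum as soon as none of its neighbours in $\Gamma$ lies on the hyperplane.

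(i) By Lemma 5.2(i), $\Gamma$ has at most $3^nV$ edges. Let $M=\lceil4V(3/2)^n\rceil$, and draw $\omega$ uniformly from $\{1,\dots,M\}^n$. For a given edge, $\omega\cdot x$ takes the same value at both ends with probability at most $1/M$. So for some $\omega$ there are at most $3^nV/M\le2^{n-2}$ such edges. At least $2^{n-1}$ points belong to none of them.

The function $\omega\cdot x$ takes at most $nM+1\le5nV(3/2)^n$ values on $\{0,1\}^n$. Hence at least $(4/3)^n/(10nV)$ of these points share a value $\tau$. Take one of them as $v$ in (5.3). All the others are false minima.

(ii) The centre of the hypercube is the midpoint of $2^{n-1}$ pairs of 0–1 points. By Lemma 5.2(i), at least two of these pairs are not edges of $\Gamma$. Choose one, $\{u,v\}$, other than $\{(0,\dots,0),(1,\dots,1)\}$.

The vector $v-u$ has entries of both signs. So the positive vectors $\omega$ with $\omega\cdot(v-u)=0$ form a nonempty open subset of the hyperplane orthogonal to $v-u$. For any other 0–1 point $x$, the vector $x-u$ has a zero entry and a nonzero entry, and is therefore not a multiple of $v-u$. Avoiding finitely many proper subspaces, we find a rational such $\omega$ with $\omega\cdot(x-u)\ne0$ for all these $x$, and we scale it to be integer.

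The only 0–1 points of the hyperplane $\omega\cdot x=\omega\cdot v$ are then $u$ and $v$, which are not adjacent. So $u$ is a false minimum for (5.3). □

**COROLLARY 5.4.** *Fix $\gamma>1$. Let $k(n)$ be the least number of additional variables of a lift with at most $n^\gamma$ inequalities on which every $f$ can be represented without a false minimum. Then, as $n\to\infty$,*

$$k(n)=(1+o(1))\,\frac{2n}{(\gamma-1)\log_2n}.$$

*On lifts with at most $n^\gamma$ inequalities and $o(n/\log n)$ additional variables, some quadratic $f$ has at least $(4/3)^{n-o(n)}$ false minima in every representation.*

*Proof.* For the upper bound, apply Theorem 5.1 with $r=\lceil n/\lfloor\log_2(n^{\gamma-1}/6)\rfloor\rceil$.

For the lower bound, put $r=\lfloor k(n)/2\rfloor$. Theorem 5.3(ii) gives $\binom Kr\ge2^{n-3}$, with $K\le n^\gamma$. The estimate $\binom Kr\le K^r$ shows first that $r\ge(n-3)/(\gamma\log_2n)$. The estimate $\binom Kr\le(eK/r)^r$ then gives

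$$n-3\le r\log_2(eK/r)\le r\,(\gamma-1+o(1))\log_2n .$$

The last assertion follows from Theorem 5.3(i), since $V=2^{o(n)}$ in that case. □

All the functions (5.3) have the same nonlinear monomials, with the same signs. So the lower bounds remain valid when the polytope may depend on the nonlinear monomials and the signs of their coefficients, as that of $(SLCP)$ does. They do not cover polytopes which depend on the numerical values of the coefficients.

## 6. Conclusion

If concave formulations of $(P)$ are compared through their local minima, as proposed in [11], then $(CMP)$ has the fewest integer local minima possible on the hypercube, and $(ECP)$ cannot be improved on any feasible set. Passing from one to the other requires no new variable, only $O(n)$ constraints and an arbitrarily small enlargement. For coefficient-independent polytopes of polynomial size whose vertices project onto 0–1 points, the same result requires $\Theta(n/\log n)$ additional variables.

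We do not claim that $(ECP)$ makes $(P)$ easier to solve. The constant in the $O(n)$ bound is large, and we have not tried to reduce it. More fundamentally, Theorem 4.2 implies that finding any local minimum of $(ECP)$ is NP-hard, as Ahmadi–Zhang [1] showed for quadratic programming over a polytope. The difficulty of $(P)$ has moved into the search for a descent direction. The number of local minima is therefore not, by itself, a measure of the difficulty of a concave formulation.
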